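# Temporal Action-Graph Games with Many Players: Undecidability under Constant Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the outcome of a temporal action-graph game (TAGG) on a fixed action graph has a computable limit as the number of players grows. We show that it need not. In our games, vendors arrive one at a time at a beach, observe all action counts, and choose among at most three locations. Each is paid an affine function of the final share of vendors at her own or a neighboring location. For one fixed beach and a fixed $\varepsilon>0$, the order of arrival encodes an arbitrary computation, whose result determines whether 99% or none of the vendors choose a given location. This holds in every $\varepsilon$-subgame-perfect equilibrium in pure, count-based strategies, although a single vendor affects payoffs by only $O(1/n)$. Consequently the limit may fail to exist, and is undecidable even when it is promised to exist. Predicting the outcome for a population size written in binary is EXPTIME-complete. These conclusions survive all sufficiently small perturbations of the utilities.

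## 1 Introduction

Large anonymous games are usually analyzed by replacing the players with a continuum [12]. For simultaneous moves this works well. With a fixed number of actions and Lipschitz utilities, rounding a continuum equilibrium gives an $O(1/n)$-equilibrium of the $n$-player game. For congestion games, the equilibria of the finite games are also known to converge [2].

Jiang, Leyton-Brown and Pfeffer [8] introduced *temporal action-graph games* (TAGGs) to describe anonymous interactions that unfold over time. The following is a variant of their ice cream game.

**Example 1:** A beach has $k$ locations in a row. On each of $n$ days a vendor arrives, counts the stands at every location, and opens a stand at one of the locations for which she holds a license. Her profit is determined at the end of the season by the shares of stands at and next to her location.

For fixed $k$, the algorithm of [8] computes expected utilities in this game in time polynomial in $n$, and backward induction finds an equilibrium just as efficiently. What happens for very large $n$? If vendors arrive in a regular pattern and are satisfied with nearly optimal choices, one would expect some continuum model to predict the result.

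Earlier work gives some support to this expectation. Kalai [9] showed that equilibria of large anonymous games remain approximate Nash equilibria however the moves are ordered, although play after deviations need not be optimal. Small players also become negligible when observations are noisy [6; 7]. With exact observations they need not be negligible [6], but this leaves open whether their aggregate behavior can be predicted.

On the negative side, computing subgame-perfect outcomes of congestion games is PSPACE-complete when the number of resources grows [11]. Closest to our work, Fink [5] and Larsson and Wästlund [10] showed that two-player heap games can emulate Turing machines. We borrow their view of backward induction on a lattice as a cellular automaton. Heap games, however, distinguish an empty heap from a heap of size one. A vendor with a smooth utility and a constant tolerance cannot be relied on to notice even $\Theta(n)$ additional stands. In related models of computation, requiring robustness to small errors restores decidability [1].

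In this paper we show that Example 1 supports universal computation in spite of such errors (Theorem 9). The main new step uses anonymity to correct them. When strategies depend only on counts, many different histories can be steered to the same count vector, where the same errors must be made. A noisy threshold thereby becomes an exact threshold at an unknown position (Lemma 6). We then build a computer that does not need to know these positions.

## 2 Representation

### 2.1 Beach games

**Definition 2:** A *beach* consists of locations $1,\dots,k$ and, for each location $a$, a utility function $U_a$ from vectors of shares to $[0,1]$. The beach is *simple* if each $U_a$ is an affine function, with rational coefficients, of the share at a single location $b$ with $|a-b|\le1$. A *schedule* is a sequence $S_1,\dots,S_n$ of nonempty sets of locations.

A beach and a schedule define a TAGG without chance variables. Vendor $i$ has one decision, at time $i$, with action set $S_i$, and she observes all action counts. If she chooses $a$ and the final counts are $x$, she receives $U_a(x/n)$ at time $n$.

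### 2.2 Strategies

A *state* is a vector of counts that can result from some choices of the first $i$ vendors, for some $i$. A pure profile $\sigma$ assigns a location in $S_{i+1}$ to each such state with $i<n$. Let $\mathrm{out}(s)$ be the final vector of shares when $\sigma$ is followed from $s$, and let $e_a$ be the unit vector for location $a$.

**Definition 3:** A pure profile $\sigma$ is *$\varepsilon$-perfect* if, for every nonfinal state $s$ and every location $a$ available there,
$$U_{\sigma(s)}(\mathrm{out}(s))\ \ge\ U_a(\mathrm{out}(s+e_a))-\varepsilon .$$

Backward induction produces a $0$-perfect profile in time polynomial in $(n+1)^k$.

### 2.3 Timetables

To let the population grow, we repeat fixed patterns of arrivals.

**Definition 4:** A *timetable* $\Pi$ is a finite sequence of lists of action sets, each with a repetition count $aN+b$, where $a$ and $b$ are integers. Whenever these counts are nonnegative, repeating each list accordingly and concatenating gives a schedule $\Pi(N)$.

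## 3 Computing with Beach Games

Our schedules have four parts, which we first describe informally in order of arrival.

**Sweepers.** These vendors carry the result of the computation back to the initial state.

**Program vendors.** Each executes one instruction on a row of colored cells. Since the computation is performed by backward induction, the last to arrive executes the first instruction.

**Selectors and levelers.** These vendors turn approximate threshold tests into exact ones.

**Inspectors.** These vendors test the counts approximately, and their choices determine the earlier vendors' payoffs.

We construct the parts in reverse order. We write $y_a$ for the count at $a$ divided by $N$, and postpone scaling the utilities into $[0,1]$. Until then, *equilibrium* means a pure $\frac1{10}$-perfect profile.

### 3.1 Exploiting bandwagons

All vendors before the inspectors use a fixed set of *core* locations. A *test* is a finite set of conditions $y_d\le\theta$ or $y_d\ge\theta$, with $d$ in the core and $\theta$ an integer. Fix tests $T_0,\dots,T_J$, with $J\ge1$, such that no vector satisfies two of them up to error $\frac1{10}$. Fix also a positive integer $Y$, and a positive integer $P_d(j)$ for each core location $d$ and each $j$. A *checkpoint* is a state at which the first inspector moves.

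**Lemma 5:** *One can add locations, including one called* yes, *define all utilities, and append a constant multiple of $N$ inspectors so that the following holds. In any equilibrium, every checkpoint $x$ has a signal in $\{0,\dots,J,\bot\}$, and:*

1. *if the signal is $j$, then $x$ satisfies $T_j$ up to error $\frac1{10}$;*
2. *if $x$ satisfies every condition of $T_j$ with slack at least $1$, then the signal is $j$;*
3. *in play from $x$, core location $d$ pays $P_d(j)$ if the signal is $j$, and $0$ if it is $\bot$;*
4. *in play from $x$, the location* yes *receives $YN$ vendors if the signal is $1$, and none otherwise.*

*The locations can be arranged in a row so that each utility is a fixed affine function of one $y_b$, with $b$ the same or an adjacent location.*

**Proof.** No inspector has access to a core location. Give each core location $d$ two neighbors: a *display*, which pays $0$, and a *sensor*, which pays $y_d$. Location $d$ itself pays $y_{\mathrm{display}(d)}$. The inspectors arrive in three rounds, each made up of consecutive groups.

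*First round.* For each condition of each test, concerning $d$ and $\theta$, add a *club* location $b$ paying $y_b+\theta-1$. A group of $N$ vendors chooses between $b$ and the sensor of $d$.

If $y_d<\theta-\frac1{10}$, the whole group joins the club. This is the bandwagon argument of Farrell and Saloner [4]: by backward induction, a member whose predecessors have all joined obtains $\theta$ by joining, so she must join. Conversely, if anyone joins, then
$$y_b+\theta-1\ge y_d-\tfrac1{10}.$$
Since $y_b\le1$, this gives $y_d\le\theta+\frac1{10}$. When $y_d\ge\theta-\frac1{10}$ it also gives $y_b\ge0.8$. Thus in every case $y_b\in\{0\}\cup[0.8,1]$.

Say that a condition $y_d\le\theta$ is *passed* if its club is nonempty, and that a condition $y_d\ge\theta$ is passed if its club is empty. A passed condition holds up to error $\frac1{10}$, and a condition with slack at least $1$ is passed. Define the signal to be the index of the test all of whose conditions are passed, or $\bot$ if there is none. At most one test qualifies, and claims 1 and 2 follow.

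*Second round.* The remaining vendors act as gates, as in [3]. Give each test a *tally* location paying $0$. Next to each club $b$ place a *reader*, which pays $\frac12-y_b$ for a condition of the form $\le$, and $y_b-\frac12$ for one of the form $\ge$. The reader pays at most $-0.3$ if the condition is passed, and at least $0.3$ otherwise. A group of $N$ vendors chooses between this reader and the tally of the test. Hence $y_{\mathrm{tally}(j)}$ is the number of passed conditions of $T_j$.

*Third round.* Next to tally $j$ place a location $r_j$ paying $|T_j|-\frac12-y_{\mathrm{tally}(j)}$. This is $-\frac12$ if the signal is $j$, and at least $\frac12$ otherwise. For each $d$ and $j$, let $P_d(j)N$ vendors choose between $r_j$ and the display of $d$. Finally, let $YN$ vendors choose between $r_1$ and *yes*, which pays $0$. These groups leave $r_j$ exactly when the signal is $j$, which proves claims 3 and 4.

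The locations form display–core–sensor triples, club–reader pairs, tally–$r_j$ pairs, and the singleton *yes*. Place these end to end. ∎

### 3.2 Exploiting anonymity

Near the boundary of a test, in a band of width $\Theta(N)$, the signal can depend erratically on all the core counts. We now remove this dependence.

Suppose that the first $KN$ vendors use a set $W$ of *working* locations, among which $d_1,\dots,d_J$ are distinguished. The core consists of $W$ and two further locations, *sel* and *dump*, with
$$P_{\mathrm{sel}}(j)=P_{\mathrm{dump}}(j)=j+1 .$$
After the first $KN$ vendors come $(4J+1)N$ selectors with action set $\{\mathrm{sel},\mathrm{dump}\}$. They are followed, for each $d\in W$, by $(K+4)N$ levelers with action set $\{d,\mathrm{dump}\}$, and then by the inspectors. Test $T_j$ has the following conditions:

- $4j\le y_{\mathrm{sel}}\le 4j+2$;
- $y_{d_j}\ge K+22$, if $j\ge1$;
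- $K+1\le y_d\le K+3$ for every other $d\in W$.

The first condition makes the tests mutually exclusive, as Lemma 5 requires.

**Lemma 6:** *For every equilibrium there are integers $m_1,\dots,m_J\in[16N,19N]$ such that, from every state $s$ after $KN$ moves, play produces the signal*
$$\max\big(\{0\}\cup\{j: s_{d_j}>m_j\}\big).$$

**Proof.** All checkpoints have the same total count, so the count at *dump* is determined by the others and we omit it. The checkpoints reachable from $s$ by some sequence of choices are exactly the integer vectors $x$ with
$$0\le x_{\mathrm{sel}}\le(4J+1)N,\qquad 0\le x_d-s_d\le (K+4)N\quad(d\in W).\tag{1}$$
Since strategies depend only on counts, the signal of a checkpoint does not depend on the state from which it was reached.

Let $x^j$ be the vector with $y_{\mathrm{sel}}=4j+1$, with $y_{d_j}=K+23$ if $j\ge1$, and with $y_d=K+2$ for every other $d\in W$. If $x^j$ is a checkpoint, its signal is $j$. As $0\le s_d\le KN$, the vector $x^0$ is reachable from every $s$.

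Now fix $j\ge1$. Among $x^j$ and all checkpoints with signal $j$, choose a vector $x$ with the smallest count at $d_j$. This choice does not involve $s$. By Lemma 5,
$$(K+21.9)N\le x_{d_j}\le(K+23)N .$$
Put $m_j=x_{d_j}-(K+4)N-1$, which lies in $[16N,19N]$.

If $s_{d_j}\le m_j$, every checkpoint reachable from $s$ has a count below $x_{d_j}$ at $d_j$, so none has signal $j$. If $s_{d_j}>m_j$, then $x$ satisfies (1):

- at $d_j$, by the definition of $m_j$ and because $s_{d_j}\le KN$;
- at every other $d\in W$, because $KN\le x_d\le(K+4)N$;
- at *sel*, because $x$ is a checkpoint or equals $x^j$.

Thus signal $j$ is reachable from $s$ if and only if $s_{d_j}>m_j$.

It remains to show that play produces the largest reachable signal. Once the selectors have moved, at most one signal other than $\bot$ is possible. That signal pays every leveler at least $1$, whereas $\bot$ pays $0$. By backward induction, the levelers produce it whenever it is reachable. A selector receives $j+1$ from signal $j$ and $0$ from $\bot$, whichever location she chooses. These values differ by more than the tolerance, so a second backward induction shows that the largest reachable signal results. ∎

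### 3.3 Exploiting the order of moves

Let the integers $1,\dots,q$ be *colors*, two of which are named $L$ and $R$. A *row* assigns a color to each integer cell. The *initial row* has $L$ at cells $\le0$ and $R$ at cells $\ge1$. A *program* is a sequence of instructions of two kinds, each applied to all cells in parallel.

- $\mathrm{copy}(c,c')$: a cell of color $c$ takes the color of its right neighbor if that color is at least $c'$.
- $\mathrm{paint}(c,c')$, where $c\ge2$ and $c'\notin\{L,R\}$: a cell of color $c$ becomes $c'$ if its right neighbor has a smaller color, and otherwise takes its right neighbor's color.

The working locations are a *tape* $d_1$, an *ink* location for each possible paint instruction (these are $d_2,\dots,d_J$), an *idle* location for each possible instruction, and one location called *rest*.

We give signal $0$ the color $L$ and signal $1$ the color $R$. If $d_j$ is the ink of $\mathrm{paint}(c,c')$, signal $j$ has color $c'$. The payments $P_d(j)$ depend only on the color $g$ of signal $j$:

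| Location | Payment |
|---|---|
| tape | $2g$ |
| idle of $\mathrm{copy}(c,c')$ | $2c'-1$ if $g=c$, otherwise $2q+1$ |
| idle of $\mathrm{paint}(c,c')$ | $1$ if $g=c$, otherwise $2q+1$ |
| ink of $\mathrm{paint}(c,c')$ | $2q+3$ if $g\in\{L,R\}$, otherwise $2c-1$ |
| rest | $2q+1$ |

Consider a program of length $K_0N$. The schedule opens with $19N$ sweepers with action set $\{d_j,\mathrm{rest}\}$, for each $j=J,\dots,2$. Then comes one vendor per instruction, in reverse program order. She may choose the tape, the idle location of her instruction, or its ink if it has one. Thus $K=K_0+19(J-1)$.

**Lemma 7:** *Suppose that the program, run on the initial row, leaves all cells in $[-19N,-16N]$ with the same color $g\in\{L,R\}$. Then in every equilibrium, play from the initial state produces signal $1$ if $g=R$, and signal $0$ if $g=L$.*

**Proof.** Take $m_1,\dots,m_J$ from Lemma 6. Associate with each state $s$ the point $z\in\mathbb Z^J$ given by $z_j=s_{d_j}-m_j$. Choosing $a$ adds a vector $\delta(a)$ to $z$, where $\delta(d_j)$ is the $j$th unit vector and $\delta(a)=0$ for the other working locations.

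We define colorings $C_i$ of all of $\mathbb Z^J$. Let $C_{KN}(z)$ be the color of signal $\max(\{0\}\cup\{j:z_j\ge1\})$. For $i\le KN$, let
$$C_{i-1}(z)=C_i(z+\delta(a)),$$
where $a\in S_i$ maximizes the payment of $a$ under the color $C_i(z+\delta(a))$. Different locations in an action set have disjoint sets of integer payments, so the maximizer is unique and leads by at least $1$. By Lemma 6 and backward induction, play from any state after $i\le KN$ moves produces a signal of color $C_i(z)$. We must therefore show that $C_0(-m_1,\dots,-m_J)=g$.

A *line* is obtained by fixing $z_2,\dots,z_J$. The *main line* has $z_2=\dots=z_J=0$, and a line is *outer* if $z_j\ge1$ for some $j\ge2$. In $C_{KN}$ the main line is the initial row, and each outer line has a single color other than $L$ and $R$. Every move from an outer line leads to an outer line.

Program vendors do not change the outer lines. Indeed, only ink leaves a line, and from an outer line the ink of $\mathrm{paint}(c,c')$ pays $2c-1$. If the line has color $c$, the tape pays $2c$. If it has another color, the idle location pays $2q+1$. Either way, ink is not chosen.

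On the main line, each program vendor executes her instruction:

- If the cell does not have color $c$, she chooses the idle location and the color is unchanged.
- For $\mathrm{copy}(c,c')$ at a cell of color $c$, the tape beats the idle location exactly when the right neighbor has color at least $c'$.
- For $\mathrm{paint}(c,c')$ at a cell of color $c$, she chooses ink if the right neighbor has color below $c$, and the tape otherwise. Ink leads to an outer line of color $c'$.

After the program vendors have been processed, the point $z^1=(-m_1,0,\dots,0)$ therefore has color $g$.

A sweeper for $d_j$ replaces the color at $z$ by the color at $z+\delta(d_j)$ exactly when the latter is $L$ or $R$. Sweepers thus also leave the outer lines unchanged. Write $z^j=(-m_1,\dots,-m_j,0,\dots,0)$, and suppose that $z^{j-1}$ has color $g$ when backward induction reaches the group for $d_j$. It keeps this color throughout the group, because $z^{j-1}+\delta(d_j)$ lies on an outer line. After $i$ sweepers, all points $z^{j-1}-i'\delta(d_j)$ with $0\le i'\le i$ have color $g$. Since $m_j\le19N$, the point $z^j$ has color $g$ after the group. Induction on $j$ gives $C_0(z^J)=g$. ∎

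### 3.4 Running a Turing machine

Let $\Sigma$ be a finite alphabet. We use the following colors, in increasing order: a spacer $\circ$, a low copy $\underline\alpha$ of each letter, the letters $\alpha$ themselves, a primed copy $\alpha'$ of each letter, and finally $R<L<H$. A word $w_1\cdots w_\ell$ is stored as the row
$$\cdots L\,L\ \ w_1\circ\circ\ \ w_2\circ\circ\ \cdots\ w_\ell\circ\circ\ \ R\,R\cdots .$$
The initial row stores the empty word.

**Lemma 8:** *Each of the following operations is performed by a fixed list of instructions, whatever word is stored.*

1. *Prepend a letter $\alpha$, using the three cells to the left of the word. The lists for different letters are permutations of one another.*
2. *Given $F:\Sigma^2\to\Sigma$, replace a nonempty word $w_1\cdots w_\ell$ by $F(w_1,w_2)\cdots F(w_{\ell-1},w_\ell)$, keeping its left end in place.*

**Proof.** For the first operation, apply $\mathrm{paint}(L,\circ)$ twice and $\mathrm{paint}(L,H)$ once. Then apply $\mathrm{paint}(H,\beta)$ for all $\beta\in\Sigma$, beginning with $\alpha$. Only the first of these last instructions has any effect.

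The second operation has three stages. First, for each $\beta\in\Sigma$ apply
$$\mathrm{paint}(\beta,H),\ \mathrm{copy}(\circ,H),\ \mathrm{paint}(H,\beta),\ \mathrm{copy}(\circ,H),\ \mathrm{paint}(H,\circ),\ \mathrm{paint}(H,\underline\beta).$$
An occurrence of $\beta$ and the two spacers before it evolve as
$$\circ\circ\beta\ \to\ \circ\circ H\ \to\ \circ HH\ \to\ \circ H\beta\ \to\ HH\beta\ \to\ H\circ\beta\ \to\ \underline\beta\circ\beta .$$
At the first and third instructions, the cell following this triple is a spacer or a low copy, so adjacent occurrences do not interfere. The first letter of the word is preceded by $L$ and is simply restored. After this stage, the $i$th block reads $w_i\,\underline{w_{i+1}}\,\circ$ for every $i<\ell$.

Second, for each pair $(\alpha,\beta)$ apply
$$\mathrm{paint}(\underline\beta,H),\ \mathrm{copy}(\alpha,H),\ \mathrm{paint}(H,\underline\beta),\ \mathrm{paint}(H,F(\alpha,\beta)').$$
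A block $\alpha\,\underline\beta\,\circ$ evolves as
$$\alpha\,\underline\beta\,\circ\ \to\ \alpha H\circ\ \to\ HH\circ\ \to\ H\,\underline\beta\,\circ\ \to\ F(\alpha,\beta)'\,\underline\beta\,\circ ,$$
and every other block ends as it began. The prime prevents a block from being rewritten twice.

Third, apply $\mathrm{paint}(\alpha',\alpha)$ for all $\alpha$, and then $\mathrm{paint}(\underline\beta,\circ)$ for all $\beta$. Delete the last block by applying $\mathrm{copy}(\circ,R)$ twice and then $\mathrm{copy}(\alpha,R)$ for all $\alpha$. ∎

We consider deterministic Turing machines with one two-way infinite tape and a set of *marked* states. The head starts on a blank at square $0$, and the input $v\in\{0,1\}^*$ occupies squares $1,\dots,|v|$. A halted machine keeps its configuration forever. Combining the lemmas gives our main result.

**Theorem 9:** *For every such machine there exist a simple beach with a location* yes, *a constant $\varepsilon>0$, an integer $C$, and a polynomial-time map from inputs $v$ to timetables $\Pi_v$, such that for all $N\ge\max(1,|v|)$:*

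1. *$\Pi_v(N)$ has $CN$ vendors, each with at most three available locations. For a given $N$, the schedules of different inputs are permutations of one another.*
2. *In every pure $\varepsilon$-perfect profile, the final share at* yes *is $0.99$ if the machine is in a marked state after exactly $N$ steps on $v$, and is $0$ otherwise.*

**Proof.** Describe a tape square by its symbol, together with the machine's state if the head is there. As in the standard simulation by cellular automata [13], the next description of a square is a function $f$ of the descriptions of that square and its two neighbors. Let $\Sigma$ consist of these descriptions and their ordered pairs. The program has three phases.

*Writing.* Prepend the initial descriptions of squares $2N,\dots,-2N$. The word then starts at cell $-12N-2$, so all cells $\le-15N$ have color $L$.

*Running.* Repeat the following $N$ times. Apply the second operation of Lemma 8 with $F(\alpha,\beta)=(\alpha,\beta)$, and then with $F((\alpha,\beta),(\beta,\gamma))=f(\alpha,\beta,\gamma)$. Unspecified values of $F$ are arbitrary. Each repetition performs one machine step and discards one square at either end. The resulting word describes squares $-N,\dots,N$ at time $N$, and these include the head.

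*Reporting.* Perform three steps.

- (a) Apply $\mathrm{paint}(\alpha,H)$ for each description $\alpha$ containing a marked state.
- (b) Repeat $20N$ times the list of all $\mathrm{copy}(c,H)$ with $c\notin\{R,H\}$.
- (c) Repeat $20N$ times the list of all $\mathrm{copy}(c,R)$ with $c\notin\{L,R\}$.

If the state is unmarked, no $H$ appears and no $L$ is altered. All cells in $[-19N,-16N]$ then have color $L$.

If the state is marked, step (a) creates an $H$ at a cell $\le0$. Each repetition in (b) extends the run of $H$'s at least one cell to the left, so afterwards no cell $\ge-20N$ has color $L$. The $L$'s form a left half-line, so (c) creates no new $L$. Each repetition in (c) extends the half-line of $R$'s at least one cell to the left, until it meets an $L$. Hence all cells in $[-19N,-16N]$ end with color $R$.

The program has length at most $K_0N$ for a constant $K_0$. Pad it to exactly this length with $\mathrm{copy}(R,R)$, which has no effect. Choose $Y$ so that the last $YN$ inspectors are 99% of all vendors. The total is then $CN$ for a constant $C$, and the schedule is given by a timetable computable from $v$ in polynomial time. The input affects only which letters are prepended, so Lemma 8 gives claim 1. Lemmas 7 and 5 give claim 2 with tolerance $\frac1{10}$.

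Finally, $y_a$ is $C$ times the share at $a$, and the locations and utilities depend on neither $v$ nor $N$. Let the positive integer $B$ bound the absolute values of the utilities. Replacing each $U_a$ by $(U_a+B)/(2B)$ gives a simple beach, with $\varepsilon=1/(20B)$. ∎

## 4 Computing Limits

By Theorem 9, a given population of vendors with given preferences can carry out different computations merely by arriving in different orders. We now draw the consequences for prediction.

**Corollary 10:** *There are a simple beach and an $\varepsilon>0$ with the following properties, whichever pure $\varepsilon$-perfect profile is played for each $N$.*

1. *It is undecidable whether the share at* yes *under a given timetable tends to $0$ or to $0.99$, even under the promise that one of the two holds. No computable function of the timetable bounds the rate of convergence.*
2. *For some timetable, the share at* yes *has no limit.*

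*Moreover, given a timetable and $N$ in binary, it is EXPTIME-complete to decide whether* yes *is occupied under backward induction, with ties broken toward the lowest location.*

**Proof.** Apply Theorem 9 to a machine that uses its first two input bits to select one of three behaviors.

The first is to run a universal machine, with only its halting state marked. The share is then eventually $0.99$ if the simulated machine halts, and always $0$ otherwise. A computable rate of convergence, combined with backward induction at one large $N$, would also decide halting.

The second is to alternate forever between a marked and an unmarked state.

The third is to decide an EXPTIME-complete language, with only the accepting state marked. An upper bound $N$ on the running time has polynomially many bits, which gives hardness. Membership follows from backward induction, because $k$ is fixed and $n$ is at most exponential in the input length. ∎

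The constant tolerance also shows that these phenomena depend neither on exact coefficients nor on a selection among exact equilibria.

**Corollary 11:** *Change the utilities of Theorem 9 arbitrarily, by at most $\varepsilon/2$ at each vector of shares. Then its second claim holds for every pure $0$-perfect profile of the new game. For Lebesgue-almost every affine perturbation of this size, each schedule has a unique subgame-perfect equilibrium, even among mixed and history-dependent strategies, and the claim holds for that equilibrium.*

**Proof.** A $0$-perfect profile of the perturbed game is $\varepsilon$-perfect in the original game.

For affine utilities, an equality $U_a(x)=U_b(x')$, with $a\ne b$ and rational share vectors $x,x'$, confines the coefficients to a hyperplane. Outside these countably many hyperplanes, backward induction on the full game tree never meets a tie. The subgame-perfect equilibrium is then unique and pure, and by induction its choices depend only on the counts. ∎

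## 5 Conclusions

On a fixed action graph, anonymity makes a TAGG like Example 1 solvable in time polynomial in the number of players. It does not guarantee a computable large-population limit. We showed this for affine utilities on a path, with a tolerance that does not shrink as the population grows.

Our construction uses vendors with different action sets, observation of all counts, and a large beach whose size we did not optimize. It does not cover approximate equilibria in mixed or history-dependent strategies. Whether the same robust undecidability arises when all vendors have the same action set, or see only nearby locations, remains open.
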